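# EXACT PENALTIES FOR A LEARNED DECODER: HOW LARGE MUST THE WASSERSTEIN AUTOENCODER'S COEFFICIENT BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Wasserstein autoencoder enforces its latent prior through a penalty with coefficient λ. Known conditions for exactness treat one decoder at a time, and the coefficient they require grows linearly with the decoder's Lipschitz bound. We study the least exact coefficient when encoder and decoder are optimized together under squared cost, and show that it tends to zero as capacity grows. For data satisfying a Poincaré inequality, square-root f-divergences are exact above a multiple of the square root of the optimal reconstruction error, for every prior and decoder class. For two classes we find the sharp order. If the data density is bounded below on a convex body in dimension $m\ge3$, the worst-case threshold is of the order of the reconstruction error itself: $K^{-2/m}$ for $K$ codes and $\gamma^{-2/(m-1)}$ for γ-Lipschitz decoders of a scalar latent variable. For codebooks this proportionality fails in dimensions one and two. The proof also shows that every optimal equal-weight quantizer of such data has cells of diameter $\mathcal O(K^{-1/m})$, and it extends to empirical distributions.

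## 1 INTRODUCTION

A Wasserstein autoencoder (WAE; Tolstikhin et al., 2018) fits a model $g_\sharp P_Z$ to data $P_X$ on $\mathcal X\subset\mathbb R^m$ by choosing a decoder $g:\mathcal Z\to\mathcal X$ from a class $\mathcal G$. An encoder is a joint law μ of $(Z,X)$ with $X\sim P_X$. Write $Q_Z$ for its latent marginal and $\mathcal R(g,\mu)=\mathbb E_\mu\|X-g(Z)\|^2$ for its reconstruction error. The learning problem is

$$\mathcal R^*:=\inf_{g\in\mathcal G}W_2^2(P_X,g_\sharp P_Z)=\inf_{g\in\mathcal G}\ \inf_{\mu:\,Q_Z=P_Z}\mathcal R(g,\mu),\tag{O}$$

and training replaces it by

$$\inf_{g\in\mathcal G}\ \inf_\mu\ \{\mathcal R(g,\mu)+\lambda D(Q_Z,P_Z)\}.\tag{P}$$

Anonymous (2026) shows that, for a fixed decoder, smooth f-divergences $D_f$ are inexact, whereas $\sqrt{D_f}$ and total variation (TV) are exact above a finite coefficient. To learn the decoder, that paper requires exactness for every $g\in\mathcal G$ at once, which gives a threshold proportional to the Lipschitz bound γ. Its plug-in value on CelebA is about $2\times10^6$, while the experiments use $\lambda=100$.

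Exactness for every decoder is more than (P) needs, because a poor decoder may violate the constraint profitably and still lose to a good one. We therefore ask for the least λ at which the *joint* problems (O) and (P) agree, and how it depends on capacity.

The dependence is opposite to what the known bound suggests (Table 1). An encoder profits from violating the prior when latent mass is worth more in one region of data space than in another. A learned decoder can move latent mass between the two regions, so at an optimum the difference in worth is at most the cost of moving it. For codebooks and curves in dimension $m\ge3$, we show that this cost is of order $\mathcal R^*$ per unit mass, however far apart the regions are.

**Table 1:** Order of the least exact coefficient. Each entry in the last column is an upper bound that is attained by some instance of its row. The earlier bound is Proposition 4.2 of Anonymous (2026), and $U$ is the uniform law on $\mathcal X$.

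| Decoder class | Data | Penalty | Earlier bound | This paper |
|---|---|---|---|---|
| Arbitrary | Poincaré inequality | $\sqrt{D_f}$ | γ, if Lipschitz | $\sqrt{\mathcal R^*}$ |
| γ-Lipschitz curves | $P_X\ge\kappa U$, $m\ge3$ | $\sqrt{D_f}$, TV | γ | $\gamma^{-2/(m-1)}\asymp\mathcal R^*$ |
| $K$ codes | $P_X\ge\kappa U$, $m\ge3$ | $\sqrt{D_f}$, TV | 1 | $K^{-2/m}\asymp\mathcal R^*$ |
| $K$ codes | $P_X\ge\kappa U$, $m=2$ | TV | 1 | $K^{-1}\log K$ |
| $K$ codes | Density bounded above and below, $m=1$ | $\sqrt{D_f}$ | 1 | $K^{-1}\asymp\sqrt{\mathcal R^*}$ |

The results describe global minimizers over unrestricted encoders. We have not optimized the constants, and they do not certify the coefficient of any trained network.

## 2 BACKGROUND AND RELATED WORK

**Divergences.** Let $f$ be convex and finite on $(0,\infty)$ and $C^2$ near 1, with $f(1)=f'(1)=0<f''(1)$. Up to an affine term, this covers the KL, reverse KL, Jensen–Shannon, squared Hellinger and $\chi^2$ divergences. By convexity,
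$$\alpha_f:=\inf_{t>0,\ t\ne1}\frac{f(t)\max\{1,t\}}{(t-1)^2}>0 .$$
Let $p,q$ be densities of $P_Z,Q_Z$ with respect to a common measure, and set $I_1=\int(p-q)_+^2/p$ and $I_2=\int(q-p)_+^2/q$. The definition of $\alpha_f$ and the Cauchy–Schwarz inequality give

$$D_f(Q_Z,P_Z)\ge\alpha_f(I_1+I_2)\ge2\alpha_f\,\mathrm{TV}(Q_Z,P_Z)^2.\tag{1}$$

**The least exact coefficient.** Following exact penalty theory (Dolgopolik, 2016), define

$$\Lambda_D:=\inf\{\lambda>0:\ \mathcal R(g,\mu)+\lambda D(Q_Z,P_Z)\ge\mathcal R^*\ \text{ for all }g\in\mathcal G\text{ and all }\mu\}.\tag{2}$$

For $\lambda>\Lambda_D$, every infeasible pair has penalized cost strictly above $\mathcal R^*$, so (O) and (P) have the same value and minimizers. For $\lambda<\Lambda_D$ their values differ. By (1), $\Lambda_{\sqrt{D_f}}\le\Lambda_{\mathrm{TV}}/\sqrt{2\alpha_f}$.

**Related work.** The closest results are the thresholds of Anonymous (2026) and Patrini et al. (2020), both linear in the decoder's Lipschitz constant. Neither uses optimality of the decoder.

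With a uniform prior on $K$ points, (O) is equal-weight quantization, or balanced $K$-means; Vuong et al. (2023) use discrete latent variables in WAEs. Mérigot et al. (2021) bound the error of Lloyd-type algorithms for this problem. Quattrocchi (2024) obtains the optimal rate $K^{-1/m}$ in every $W_p$, $p<\infty$, for positive Hölder densities on regular domains. Equal-mass partitions with small cells are known to exist (Gigante & Leopardi, 2017; Gwozdz, 2026). These results control optimal values or specially constructed configurations. Exactness requires pointwise control of the minimizers themselves and of their dual potentials. Approximation by measures on curves is studied by Lebrat et al. (2019) and Chambolle et al. (2023).

We borrow several ideas. Deleting one center and inserting it elsewhere is the classical way to control quantizers with *free* weights (Gruber, 2004; Graf et al., 2012; Pegon & Petrache, 2023). That move is local, whereas prescribed weights force mass to flow across the whole domain. Our main estimate bounds the cost of this flow, using radial maps familiar from cavitation (Ball, 1982). The link between TV relaxation and truncated costs comes from partial and robust transport (Caffarelli & McCann, 2010; Mukherjee et al., 2021). For curves we use the 2-opt move of Croes (1958). Theorem 3.1 is related to the transport–variance inequalities of Liu (2020).

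## 3 EXACT PENALTIES WITH A LEARNED DECODER

From now on $\mathcal X$ is compact and convex, with nonempty interior and diameter Δ. Appendix A contains all proofs.

### 3.1 Arbitrary Priors and Decoder Classes

We say that $P_X$ has Poincaré constant $C_P$ if $\mathrm{Var}_{P_X}(h)\le C_P\int|\nabla^+h|^2\,dP_X$ for all Lipschitz $h$, where $|\nabla^+h|(x)=\limsup_{x'\to x}(h(x')-h(x))_+/\|x'-x\|$. Such a constant exists for densities bounded above and away from zero on $\mathcal X$, or on a compact connected smooth submanifold.

**Theorem 3.1.** *If $P_X$ has Poincaré constant $C_P$, then for every prior and every class of measurable decoders,*
$$\Lambda_{\sqrt{D_f}}\le\sqrt{2/\alpha_f}\,\big(\Delta+2\sqrt{C_P}\big)\sqrt{\mathcal R^*}.$$

The prior and the decoder class enter only through $\mathcal R^*$, so enlarging the class can only lower the bound.

*Remark 3.2 (Some connectivity is needed).* Let $P_X$ be uniform on two points at distance 1, let $P_Z$ be uniform on an odd number $K$ of codes, and allow all decoders. Then $\mathcal R^*=1/(4K)$. Zero error is possible with $dQ_Z/dP_Z=K/(K\pm1)$, for which $\sqrt{D_f}=\mathcal O(1/K)$. The threshold thus stays bounded away from zero while $\mathcal R^*\to0$.

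### 3.2 Exactness at the Scale of the Reconstruction Error

Assume that $P_X\ge\kappa U$ for some $\kappa\in(0,1]$. No smoothness or upper bound is required, and $P_X$ may have atoms. We consider two models, each with a length scale ℓ.

- **Codebooks** ($m\ge2$). The prior is uniform on $K$ points, $\mathcal G$ contains all maps into $\mathcal X$, and $\ell=\Delta\,(2/(\kappa K))^{1/m}$.
- **Curves** ($m\ge3$). The prior is uniform on $[0,1]$, $\mathcal G$ contains all γ-Lipschitz maps into $\mathcal X$, and $\ell=10^8\Delta\,(\Delta/(\kappa\gamma))^{1/(m-1)}$.

Take $K$ or γ large enough that $\ell<\Delta$, and put

$$L=\begin{cases}1,&m\ge3,\\1+\log(\Delta/\ell),&m=2,\end{cases}\qquad r=100\sqrt L\,\ell,\qquad\theta=\frac\kappa2\Big(\frac\ell\Delta\Big)^m.\tag{3}$$

**Theorem 3.3 (Exactness).** *In both models:*

*(a) $\Lambda_{\mathrm{TV}}\le r^2$, and hence $\Lambda_{\sqrt{D_f}}\le r^2/\sqrt{2\alpha_f}$.*

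*(b) Every minimizer $(g,\mu)$ of (O) satisfies $\|X-g(Z)\|\le r$ almost surely.*

The $t$-neighborhood of $g(\mathcal Z)$ has volume $\mathcal O(Kt^m)$ for codebooks and $\mathcal O(\gamma t^{m-1})$ for curves. Hence $\mathcal R^*\ge c\ell^2$, with $c$ depending on $\mathcal X$ and κ, while (b) gives $\mathcal R^*\le r^2$. For $m\ge3$, therefore, $r^2\asymp\mathcal R^*$, and **a fixed multiple of the optimal reconstruction error is an exact coefficient**.

For codebooks with $m\geq3$, part (b) says that every cell of every $W_2$-optimal equal-weight quantizer has diameter $\mathcal O(K^{-1/m})$. The same quantizer then has optimal order in every $W_p$, including $p=\infty$.

The two theorems combine for the uniform prior on $[0,1]^d$ with any $d$. A decoder may ignore all but one coordinate, so the γ-Lipschitz class has $\mathcal R^*=\mathcal O(\gamma^{-2/(m-1)})$ when $m\ge3$. For densities bounded above and below, Theorem 3.1 gives $\Lambda_{\sqrt{D_f}}=\mathcal O(\gamma^{-1/(m-1)})$, in place of $\mathcal O(\gamma)$.

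To prove Theorem 3.3, we bound (P) below by a transport problem whose cost is truncated at $r^2$. If the truncation were active at an optimal decoder, the dual potential would equal 0 at some point $a$ and $r^2$ at some point $b$. Moving latent mass θ from near $a$ to $b$ would then gain a constant fraction of $\theta r^2$. The data in between must shift to restore the marginal, at a second-order cost proportional to $\theta^2\int_\ell^\Delta t^{1-m}dt$. For $m\ge3$ this is $\mathcal O(\theta\ell^2)$, which is too small to cancel the gain.

### 3.3 Sharpness and the Role of Dimension

**Theorem 3.4 (Lower bounds).** *Let $D$ be TV or $\sqrt{D_f}$. The constants $c>0$ below do not depend on $K$ or γ.*

*(a) For codebooks and every nonconstant density bounded above and away from zero, $\Lambda_D\ge cK^{-2/m}$ for all large $K$.*

*(b) For curves with $m\ge3$, there are κ and $P_X\ge\kappa U$ such that $\Lambda_D\ge c\gamma^{-2/(m-1)}$ for all large γ.*

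*(c) For codebooks on $[0,1]$ and every $K$ divisible by 4, there is a density between two absolute positive constants with $\mathcal R^*\asymp K^{-2}$ and $\Lambda_{\sqrt{D_f}}\ge c/K$.*

*(d) For codebooks on $[0,1]^2$ and every large odd square $K$, there is $P_X\ge10^{-4}U$ with $\mathcal R^*\asymp K^{-1}$ and $\Lambda_{\mathrm{TV}}\ge c\,K^{-1}\log K$.*

Parts (a), (b) and (d) match Theorem 3.3. Part (c) shows that the square root in Theorem 3.1 cannot be improved in general.

**Unrooted penalties.** Write $\Lambda=\Lambda_{\sqrt{D_f}}$. By (2),
$$\mathcal R+\lambda D_f\ \ge\ \mathcal R^*-\Lambda\sqrt{D_f}+\lambda D_f\ \ge\ \mathcal R^*-\Lambda^2/(4\lambda).$$
In both models with $m\ge3$, the *relative* bias of the inexact penalty $D_f$ is thus $\mathcal O(\mathcal R^*/\lambda)$. At fixed λ it vanishes as capacity grows.

## 4 LEARNING FROM SAMPLES: STATISTICAL CONSEQUENCES

An empirical distribution does not dominate $\kappa U$, but the proof tolerates a perturbation of the data. Let $\mathcal F$ consist of the functions
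$$x\mapsto\min\Big\{r^2,\ \min_{y\in g(\mathcal Z)}\big[\|x-y\|^2-\phi(y)\big]\Big\},\qquad g\in\mathcal G,\quad \phi\le0\text{ continuous}.$$

**Proposition 4.1.** *In the setting of Theorem 3.3, let $\hat P$ be a probability measure on $\mathcal X$ with*
$$\varepsilon:=\sup_{\psi\in\mathcal F}\Big|\int\psi\,d(\hat P-P_X)\Big|\le\theta r^2/25.$$
*Then both conclusions of Theorem 3.3 hold for $\hat P$, with the same $r$.*

**Corollary 4.2.** *Let $\hat P$ be the empirical law of $n$ i.i.d. samples from $P_X$. For codebooks, Proposition 4.1 applies with probability at least $1-\delta$ once $n\ge CK^2\{mK\log(3K)+\log(1/\delta)\}$, where $C$ is absolute. For curves, it applies almost surely for all large $n$.*

On this event, a decoder $\hat g$ minimizing the empirical version of (P), with λ above the bound in Theorem 3.3(a), also minimizes $W_2(\hat P,g_\sharp P_Z)$. The triangle inequality then gives
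$$W_2(P_X,\hat g_\sharp P_Z)\le\sqrt{\mathcal R^*}+2W_2(P_X,\hat P).$$
This is the $W_2$ form of the oracle inequality in Anonymous (2026, Proposition 4.3), now at a coefficient that shrinks with capacity.

## 5 CONCLUSION

For data satisfying a Poincaré inequality, the coefficient needed to enforce the prior on a learned decoder vanishes with the optimal reconstruction error. For codebooks and curves in dimension at least three, its worst-case order is that error.

We have not determined the sharp order for Lipschitz decoders with two or more latent dimensions, where our only bound is Theorem 3.1. The 2-opt move has no evident analogue there. For planar codebooks with $\sqrt{D_f}$, our bounds differ by a factor $\log K$.

## A OMITTED PROOFS

### A.1 Proof of Theorem 3.1

Fix $g$ and let $w=W_2(P_X,g_\sharp P_Z)$. Kantorovich duality (Villani, 2009, Theorem 5.10) gives Lipschitz functions with $\psi(x)+\phi(y)\le\|x-y\|^2$ on $\mathcal X^2$, and equality almost surely under an optimal plan. Normalize $\int\psi\,dP_X=0$. At a point of equality, $|\nabla^+\psi|(x)\le2\|x-y\|$. Hence $\|\psi\|_{L^2(P_X)}\le2\sqrt{C_P}\,w$.

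Let μ satisfy $\mathcal R(g,\mu)\le w^2$, and define
$$u(z)=\phi(g(z)),\qquad v(z)=\mathbb E_\mu\big[\|X-g(Z)\|^2-\psi(X)\,\big|\,Z=z\big].$$
Then $u\le v$ holds $Q_Z$-almost everywhere, $\int u\,dP_Z=w^2$, and $\int v\,dQ_Z=\mathcal R(g,\mu)$.

Under the optimal plan and under μ, the cost has $L^2$ norm at most $\Delta w$. Both $\|u\|_{L^2(P_Z)}$ and $\|v\|_{L^2(Q_Z)}$ are therefore at most $Aw$, where $A=\Delta+2\sqrt{C_P}$. Discarding the term $\int(u-v)\min\{p,q\}\le0$ and using (1),
$$w^2-\mathcal R(g,\mu)\le\int u\,(p-q)_+-\int v\,(q-p)_+\le Aw\big(\sqrt{I_1}+\sqrt{I_2}\big)\le Aw\sqrt{2D_f/\alpha_f}.$$
Thus $\mathcal R(g,\mu)\ge w\big(w-A\sqrt{2D_f/\alpha_f}\big)_+$, which also holds when $\mathcal R(g,\mu)>w^2$. The right side is nondecreasing in $w$, and $w\ge\sqrt{\mathcal R^*}$. Substituting $\sqrt{\mathcal R^*}$ for $w$ proves the bound. □

### A.2 The Truncated Cost

Let $c_r(x,y)=\min\{\|x-y\|,r\}^2$, which is $2r$-Lipschitz in each variable, and let $T(P,\nu)$ be the corresponding transport cost. The set $\mathcal M=\{g_\sharp P_Z:g\in\mathcal G\}$ is weakly compact in both models, by the Arzelà–Ascoli theorem in the case of curves. So $T^*:=\min_{\nu\in\mathcal M}T(P_X,\nu)$ is attained.

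Given $(Z,X)\sim\mu$, adjoin $Z'\sim P_Z$ with $\mathbb P(Z'\ne Z)=\mathrm{TV}(Q_Z,P_Z)$. The pair $(X,g(Z'))$ shows that

$$T(P_X,g_\sharp P_Z)\le\mathcal R(g,\mu)+r^2\,\mathrm{TV}(Q_Z,P_Z).\tag{4}$$

Let $S=\operatorname{supp}\nu$. By duality, $T(P,\nu)$ is the maximum of $\int\psi\,dP+\int\phi\,d\nu$ over continuous φ on $S$ with $\max\phi=0$, where
$$\psi(x)=\min_{y\in S}\,[c_r(x,y)-\phi(y)]=\min\{r^2,\tilde\psi(x)\},\qquad\tilde\psi(x)=\min_{y\in S}\,[\|x-y\|^2-\phi(y)].$$
We call a maximizing ψ a *potential* for $(P,\nu)$. It is $2r$-Lipschitz, takes values in $[0,r^2]$, and has three further properties.

- **(P1)** Under any optimal plan, $c_r(x,y)=\psi(x)+\phi(y)\le\psi(x)$ almost surely.
- **(P2)** If $a$ maximizes φ, then $\psi(x)\le\|x-a\|^2$ for all $x$. In particular, $\psi(a)=0$.
- **(P3)** Some maximizer $b$ of ψ satisfies $\operatorname{dist}(b,S)\le r$.

For (P3), take a maximizer of $\tilde\psi$ if $\max\tilde\psi\le r^2$. Otherwise the intermediate value theorem gives a point with $\tilde\psi(b)=r^2$. In both cases $\operatorname{dist}(b,S)^2\le\tilde\psi(b)\le r^2$.

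### A.3 Shifting Data Across the Domain

Set $s=\ell/\Delta$, $\eta=s^m$ and $\beta=\kappa/2$, so that $\theta=\beta\eta$. For $o\in\mathcal X$, let $C_o=o+s(\mathcal X-o)$ and let $U_o$ be uniform on $C_o$. Then $C_o\subset\mathcal X\cap B(o,\ell)$, where balls are closed, and $\theta U_o=\beta U|_{C_o}$. For a Markov kernel $k$, write $P\otimes k$ for the joint measure and $Pk$ for its second marginal.

**Lemma A.1.** *Let $\pi=P_X\otimes k$ be an optimal plan and ψ a potential for $(P_X,\nu)$. For any $a,b\in\mathcal X$ there is a nonnegative measure Γ with marginals $P_X-\theta U_b$ and $\nu-\theta U_ak$ such that*
$$\int c_r\,d(\Gamma+\theta U_a\otimes k)\le T(P_X,\nu)+\theta\{\psi(a)-\psi(b)+8r\ell+4L\ell^2\}.$$

*Proof.* **Construction.** For $o\in\mathcal X$, write $x=o+t(\xi-o)$, where $t=\inf\{t'>0:x\in o+t'(\mathcal X-o)\}$. By scaling, $t$ and ξ are independent under $U$, and $t$ has density $mt^{m-1}$. Let $S_o$ be the map that replaces $t$ by
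$$\tau(t)=\big(\eta+(1-\eta)t^m\big)^{1/m}\ge\max\{s,t\}.$$
It pushes $(1-\eta)U$ onto $U|_{\mathcal X\setminus C_o}$ and is invertible up to null sets.

Because $P_X\ge2\beta U$, the measure $\pi-\theta U_a\otimes k$ dominates the sum of the two pieces
$$\beta(1-\eta)U\otimes k\qquad\text{and}\qquad\beta U|_{\mathcal X\setminus C_a}\otimes k.$$
Obtain Γ from $\pi-\theta U_a\otimes k$ by replacing $(x,y)$ with $(S_bx,y)$ in the first piece and with $(S_a^{-1}x,y)$ in the second. The second marginal does not change. The first marginal changes by $\theta(U-U_b)+\theta(U_a-U)$, so it becomes $P_X-\theta U_b$.

**Expansion of the cost.** For $U\otimes k$-almost every $(x,y)$, the point $x$ is interior, ψ is differentiable at $x$, and equality holds in (P1). Let $h$ be one of the functions $\|\cdot-y\|^2$ and $r^2$ that equals $c_r(x,y)$ at $x$. Then $h-\psi\ge\phi(y)$ with equality at $x$, so $\nabla h(x)=\nabla\psi(x)$. Consequently, for every displacement $v$,
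$$c_r(x+v,y)\le h(x+v)\le c_r(x,y)+\nabla\psi(x)\cdot v+\|v\|^2.$$
We integrate the last two terms over both pieces, omitting the common factor β.

**Linear terms.** On a ray from $o$, put $\Psi_o(t)=\psi(o+t(\xi-o))$, so that $|\Psi_o'|\le2r\Delta$. The linear terms are $\mathbb E_\xi\int_0^1\Psi_b'F$ and $-\mathbb E_\xi\int_0^1\Psi_a'\tilde F$, where
$$F(t)=(1-\eta)mt^{m-1}(\tau(t)-t),\qquad\tilde F(u)=mu^{m-1}(u-\tau^{-1}(u))\,\mathbf 1\{u\ge s\}.$$
We compare both functions with $F_0(t)=\eta(1-t^m)=\tau^m-t^m$. Integration by parts gives

$$\mathbb E_\xi\int_0^1\Psi_o'F_0=\eta\Big(\int\psi\,dU-\psi(o)\Big).\tag{5}$$

By convexity, $mt^{m-1}(\tau-t)\le F_0(t)\le m\tau^{m-1}(\tau-t)$. It follows that
$$F_0\ge F\ge(1-\eta)(t/\tau)^mF_0=(1-\eta/\tau^m)F_0.$$
Since $m\ge2$,
$$\int_0^1|F-F_0|\le\eta^2\int_0^1\max\{s,t\}^{-m}dt\le2\eta s.$$

For $u=\tau(t)$, the same convexity bound gives $\tilde F(u)\ge F_0(t)\ge F_0(u)$. The substitution $u=\tau(t)$ also gives $\int\tilde F=\int F\le\int F_0$. Hence
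$$\int_0^1|\tilde F-F_0|=\int_0^sF_0+\int_s^1(\tilde F-F_0)\le2\int_0^sF_0\le2\eta s.$$
By (5), the two linear terms sum to at most $\eta\{\psi(a)-\psi(b)+8r\ell\}$.

**Quadratic terms.** Each is at most $\Delta^2\int_0^1(\tau-t)F\,dt$. We have $F\le\eta$ and $\tau-t\le F_0/\tau^{m-1}$. Each term is therefore at most
$$\Delta^2\eta^2\int_0^1\max\{s,t\}^{1-m}dt\le2L\eta\ell^2,$$
because the integral is at most $2s^{2-m}$ for $m\ge3$ and equals $L$ for $m=2$. Adding the terms and multiplying by β finishes the proof. □

### A.4 Relocating Latent Mass

This is the only step that uses the structure of the decoder class.

**Lemma A.2.** *Let $\nu\in\mathcal M$ and $a,b\in\mathcal X$ satisfy $\nu(B(a,2\ell))\ge\theta$ and $\operatorname{dist}(b,\operatorname{supp}\nu)\le r$. Then there are $\nu'\in\mathcal M$ and a nonnegative measure σ of mass θ on $\mathcal X\cap B(a,3\ell)$ such that $\nu'\ge\nu-\sigma+\tfrac\theta2\delta_b$.*

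*Proof.* For codebooks, $\theta=1/K$, and we move one code from $B(a,2\ell)$ to $b$.

For curves, $\theta\gamma/\ell=\tfrac12 10^{8(m-1)}$, so $\gamma\ge\ell$. Cut $[0,1]$ into intervals of length $h=1/\lceil\gamma/\ell\rceil$, so that $\ell/2\le\gamma h\le\ell$. At least $\theta/h$ intervals meet $g^{-1}(B(a,2\ell))$. Mark $\lfloor\theta/h\rfloor$ of them. Their images lie in $B(a,3\ell)$. By the volumetric covering bound, this ball splits into $N_0\le193^m$ sets of diameter at most $\ell/16\le\gamma h/8$.

Suppose more than $N_0^2$ marked intervals remain. By the pigeonhole principle, two of them, $[t_1,t_2]$ and $[t_3,t_4]$ with $t_2\le t_3$, satisfy
$$\|g(t_1)-g(t_3)\|\le\gamma h/8,\qquad\|g(t_2)-g(t_4)\|\le\gamma h/8.$$
Replace $g|_{[t_1,t_4]}$ by the following three pieces:

1. a segment from $g(t_1)$ to $g(t_3)$, traversed in time $h/8$;
2. the curve $g|_{[t_2,t_3]}$, run backward;
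3. a segment from $g(t_2)$ to $g(t_4)$, traversed in time $h/8$.

The new curve is γ-Lipschitz, stays in $\mathcal X$, and takes $7h/4$ less time. Its occupation measure loses only the two marked pieces. The other marked pieces survive, possibly reversed.

Repeat until at most $N_0^2$ marked intervals remain. The time saved is at least $\tfrac78\theta-(N_0^2+1)\ell/\gamma$. The endpoints of deleted pieces stay on the curve, so $b$ is within $r+\ell=101\ell$ of it. Use the saved time to insert a round trip to $b$ at speed γ, resting at $b$ for the remainder. The rest lasts at least
$$\tfrac78\theta-(N_0^2+203)\,\ell/\gamma\ge\theta/2,$$
since $N_0^2\le193^{3(m-1)}\le10^{7(m-1)}$ for $m\ge3$.

Let $\nu'$ be the occupation measure of the final curve. Let σ be that of the marked pieces, plus a multiple of $\delta_a$ that brings its mass to θ. □

### A.5 Proof of Theorem 3.3

**Lemma A.3.** *If $\nu\in\mathcal M$ and ψ is a potential for $(P_X,\nu)$, then*
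$$\max\psi\le0.69\,r^2+\{T(P_X,\nu)-T^*\}/\theta.$$

*Proof.* Choose $a$ and $b$ as in (P2) and (P3), and let $\sigma_0=\theta U_ak\le\nu$. For $U_a\otimes k$-almost every $(x,y)$, (P1) and (P2) give $c_r(x,y)\le\ell^2<r^2$, so $\|x-y\|\le\ell$. Thus $\sigma_0$ is carried by $B(a,2\ell)$, and Lemma A.2 applies.

With Γ from Lemma A.1, the plan $\Gamma+\theta U_b\otimes\delta_b$ couples $P_X$ with $\nu_1:=\nu-\sigma_0+\theta\delta_b$. Its second summand costs at most $\theta\ell^2$, so

$$T(P_X,\nu_1)\le T(P_X,\nu)+\theta\{-\max\psi+8r\ell+5L\ell^2\}.\tag{6}$$

Take $\nu'$ and σ from Lemma A.2. Then
$$\nu'-\nu_1=(\sigma_0-\sigma)+(\sigma'-\tfrac\theta2\delta_b)$$
for some nonnegative $\sigma'$ of mass $\theta/2$. Let $\psi'$ be a potential for $(P_X,\nu')$, and define $\phi'(y)=\min_{x\in\mathcal X}[c_r(x,y)-\psi'(x)]$ on all of $\mathcal X$. The pair $(\psi',\phi')$ is dual optimal for $\nu'$ and dual feasible for $\nu_1$. The function $\phi'$ is $2r$-Lipschitz with oscillation at most $r^2$, and points in the supports of $\sigma_0$ and σ are at most $5\ell$ apart. Hence

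$$T^*\le T(P_X,\nu')\le T(P_X,\nu_1)+\int\phi'\,d(\nu'-\nu_1)\le T(P_X,\nu_1)+\theta\{10r\ell+r^2/2\}.\tag{7}$$

Combine (6) and (7), and note that $r^2/2+18r\ell+5L\ell^2\le0.69\,r^2$ by (3). □

Now let ν attain $T^*$. Lemma A.3 gives $\max\psi<r^2$. By (P1), an optimal plan for $T(P_X,\nu)$ moves no mass a distance $r$ or more, so its quadratic cost equals $T^*$. Since $T\le W_2^2$, we obtain $\mathcal R^*=T^*$, and (4) proves (a).

If $(g,\mu)$ minimizes (O), then
$$T^*\le\mathbb E_\mu\,c_r(X,g(Z))\le\mathbb E_\mu\|X-g(Z)\|^2=T^*.$$
The two costs therefore agree almost surely, which is (b). □

### A.6 Proof of Theorem 3.4

In each part we exhibit one infeasible pair and use $\Lambda_D\ge\{\mathcal R^*-\mathcal R(g,\mu)\}/D(Q_Z,P_Z)$.

**Part (a).** Let ρ be the density and $e_K=\min_{|S|\le K}\int\operatorname{dist}(x,S)^2dP_X$. We use two results of Graf & Luschgy (2000, Theorems 6.2 and 7.5). First, $K^{2/m}e_K$ has a limit $e\in(0,\infty)$. Second, if $|S_K|\le K$ and $K^{2/m}\int\operatorname{dist}(x,S_K)^2dP_X\to e$, then $K^{-1}\sum_{y\in S_K}\delta_y$ converges weakly to the probability measure with density proportional to $\rho^{m/(m+2)}$.

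Suppose $K^{2/m}\mathcal R^*\to e$ along a subsequence. The second result then applies to the optimal equal-weight codebooks, with $K$-means optima filling the other indices. The laws of these codebooks also converge to $P_X$. This forces $\rho\propto\rho^{m/(m+2)}$, so ρ is constant, a contradiction. Hence $\mathcal R^*-e_K\ge cK^{-2/m}$ for large $K$.

It remains to bound $D$ for an optimal $K$-means codebook with its nearest-point encoder. Let $w_i$ be the cell masses, and let $x_H\in\mathcal X$ attain the largest distance $H$ to the codebook. Then $w_i\le CH^m$. Since $\mathcal X$ is connected, each center has another within $2H$. Moving center $i$ to $x_H$ therefore loses at most $9H^2w_i$. It gains at least $H^2/2$ at each point of $B(x_H,H/4)$, a set of mass at least $cH^m$. Optimality gives $w_i\ge c'H^m$. All $Kw_i$ thus lie in a fixed compact subset of $(0,\infty)$, so $D$ is bounded.

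**Part (b).** Let $P_X=\kappa U+(1-\kappa)\delta_{x_0}$. In this part, $c$ and $C$ depend only on $\mathcal X$.

By Theorem 3.3(b), an optimal curve spends time at most κ outside $B(x_0,r)$. For $t\le r$, cut $[0,1]$ into $\lceil\gamma/t\rceil$ equal intervals. An interval whose image leaves $B(x_0,2r)$ is mapped entirely outside $B(x_0,r)$, so there are at most $2\kappa\gamma/t$ such intervals. The points outside $B(x_0,3r)$ that lie within $t$ of the curve therefore have $U$-measure at most $C\kappa\gamma t^{m-1}$. Take $t=c(\kappa\gamma)^{-1/(m-1)}$ with $c$ small. For large γ, at least half of $U$ is farther than $t$ from the curve, so
$$\mathcal R^*\ge\kappa t^2/2=\tfrac12c^2\,\kappa^{1-2/(m-1)}\gamma^{-2/(m-1)}.$$

For the competitor, take an optimal $(\gamma/4)$-Lipschitz curve for the data $U$. Run it on $[0,1-2\Delta/\gamma]$ and then walk to $x_0$. For large γ, the resulting curve $g_0$ is $(\gamma/2)$-Lipschitz. By Theorem 3.3(b),
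$$W_2^2(U,(g_0)_\sharp P_Z)\le C\gamma^{-2/(m-1)}+2\Delta^3/\gamma\le C'\gamma^{-2/(m-1)}.$$
Let $g(z)=g_0(\min\{2z,1\})$. Encode $\kappa U$ optimally onto the uniform law on $[0,\frac12]$, and encode the atom uniformly on $[\frac12,1]$. The error is at most $C'\kappa\gamma^{-2/(m-1)}$, which is below $\mathcal R^*/2$ for a small fixed κ. The ratio $dQ_Z/dP_Z$ takes the values $2\kappa$ and $2(1-\kappa)$, so $D$ is finite and independent of γ.

**Part (c).** Let $\kappa=2^{-11}$ and cut $[0,1]$ into $K$ equal cells. Give each of the first $K/2$ cells mass $(1+1/K)/K$, and each of the others mass $(1-1/K)/K$. Spread a fraction κ of each cell's mass uniformly over the cell, and the rest uniformly over a central core of length $\kappa/K$. Encoding each cell by its center has error at most $\kappa/K^2$, with $\sqrt{D_f}\le C/K$.

By monotonicity of optimal transport on the line, an optimal feasible encoder assigns consecutive quantile intervals of mass $1/K$ to the codes. Their lengths are $\mathcal O(1/K)$, so $\mathcal R^*=\mathcal O(K^{-2})$.

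For $K/4\le i<K/2$, the first $i$ cells have mass $(i+i/K)/K$. Quantile interval $i+1$ therefore draws at least $1/4-2\kappa\ge1/8$ of its mass from each of two adjacent cores. These cores are at least $1/(2K)$ apart, so its variance is at least $2^{-8}K^{-2}$. Summing gives $\mathcal R^*\ge2^{-10}K^{-2}=2\kappa/K^2$, and hence $\Lambda_{\sqrt{D_f}}\ge c/K$.

**Part (d).** Write $K=(2N+1)^2$. Rescale the square to $\mathcal X=[-N-\frac12,N+\frac12]^2$ and multiply all masses by $K$. This multiplies the threshold by $K$. With $\kappa=10^{-4}$, take
$$P=\kappa\,\mathrm{Leb}+(1-\kappa)\sum_{j\in\mathbb Z^2\cap\mathcal X}\delta_j+\tfrac12\big(\delta_0-\delta_{(N,N)}\big).$$
Let $n(x)$ be the nearest lattice point, $u(x)=x-n(x)$, and $E_0=\int\|u\|^2dP$. The lattice codebook with encoder $n$ has cost $E_0$ and TV error $1/2$. Passing half a unit of mass along the diagonal makes it feasible at extra cost $N$, which gives $\mathcal R^*\asymp1/K$ in the original units. It suffices to show that every feasible pair costs at least $E_0+\frac1{128}\log N-3$.

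A feasible pair splits $P$ into $K$ probability measures $P_i\le P$, and costs at least $\sum_i\mathrm{Var}(P_i)$. Set
$$e_i=\mathrm{Var}(P_i)-\int\|u\|^2dP_i,\qquad\zeta_i=\min_{j\in\mathbb Z^2\cap\mathcal X}\int\|n-j\|^2dP_i,$$
and let $j_i$ attain the minimum. We must bound $\sum_ie_i$ from below. In all cases $e_i\ge-1/2$.

*Claim 1: if $\zeta_i\ge1/80$, then $e_i\ge\zeta_i/12$.* Write $V=\mathrm{Var}(P_i)$ and $\omega=\int\|u\|^2dP_i$. Let $b$ be the mass of the absolutely continuous part of $P_i$. Its density is at most κ, so comparison with a disc gives $V\ge b^2/(2\pi\kappa)$. Hence $\omega\le b/2\le\sqrt{2\kappa V}$. Also $\zeta_i\le2\mathrm{Var}_{P_i}(n)\le4V+4\omega$. If $V\le8\kappa$, these bounds give $\zeta_i\le48\kappa<1/80$. So $V>8\kappa$, which implies $\omega\le V/2$ and $e_i\ge V/2\ge\zeta_i/12$.

*Claim 2: if $\zeta_i<1/80$ and $j_i\notin\{0,(N,N)\}$, then $e_i\ge\zeta_i^2$.* Translate $j_i$ to the origin, so that
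$$e_i=\int(\|x\|^2-\|u\|^2)\,dP_i-\Big\|\int x\,dP_i\Big\|^2.$$
On the cell $\{n=0\}$, the measure $P$ has mass 1 and mean 0, and $P-P_i$ has mass at most $\zeta_i$. Off this cell, $\|x\|\le2\|n\|^2$. Thus $\|\int x\,dP_i\|\le3\zeta_i$.

Put $\epsilon=20\zeta_i\le1/4$. Each coordinate satisfies $x_k^2-u_k^2\ge0$. This difference equals $2|x_k|-1$ if $|n_k|=1$, and is at least $n_k^2/2$ if $|n_k|\ge2$. Hence $\|x\|^2-\|u\|^2\ge\epsilon\|n\|^2$ whenever $\|x\|_\infty\ge\frac12+\epsilon$. The frame $\frac12<\|x\|_\infty<\frac12+\epsilon$ has area at most $5\epsilon$ and contains no atom, so it contributes at most $10\kappa\epsilon\le\zeta_i/2$ to $\zeta_i$. Therefore $e_i\ge\epsilon\zeta_i/2-9\zeta_i^2=\zeta_i^2$.

*Summation.* For $1\le k\le N$, the square $\Omega_k=\{\|n\|_\infty<k\}$ has $P$-mass in $\mathbb Z+\frac12$. Consequently,
$$\sum_i\int|\mathbf 1_{\Omega_k}(x)-\mathbf 1_{\Omega_k}(j_i)|\,dP_i(x)\ge\tfrac12.\tag{8}$$
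Let $J_i=1+\|j_i\|_\infty$. For given $x$, the integrand is nonzero for exactly $\delta=\big|\|n(x)\|_\infty-\|j_i\|_\infty\big|$ values of $k$, each at least $J_i/(1+\delta)$. Their reciprocals sum to at most $2\|n(x)-j_i\|^2/J_i$. Summing (8) with weights $1/k$ gives
$$\log N\le4\sum_i\zeta_i/J_i.$$

Let $t=1/32$. Under Claim 1, $2t\zeta_i/J_i\le e_i$. Under Claim 2, $2t\zeta_i/J_i\le e_i+t^2/J_i^2$. Every lattice cell has mass at most $3/2$, so indices with $\zeta_i<1/80$ have distinct $j_i$. At most two indices are therefore covered by neither claim, and for them $2t\zeta_i/J_i\le e_i+1$. Since $\sum_j(1+\|j\|_\infty)^{-2}\le9+8\log N$,
$$\sum_ie_i\ge\frac t2\log N-t^2(9+8\log N)-2\ge\frac{\log N}{128}-3.\qquad\square$$

### A.7 Proofs of Proposition 4.1 and Corollary 4.2

Every potential for a measure in $\mathcal M$ belongs to $\mathcal F$. Duality therefore gives $|T(\hat P,\nu)-T(P_X,\nu)|\le\varepsilon$ for all $\nu\in\mathcal M$.

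Let ν minimize $T(\hat P,\cdot)$ on $\mathcal M$, with optimal dual pair $(\hat\psi,\hat\phi)$ normalized as in Appendix A.2. Let ψ be a potential for $(P_X,\nu)$. Since $T(P_X,\nu)-T^*\le2\varepsilon$, Lemma A.3 gives $\max\psi\le0.69\,r^2+2\varepsilon/\theta$.

Apply Lemma A.1 to $(P_X,\nu)$, with $a$ a maximizer of $\hat\psi$ and $b$ a zero of $\hat\psi$. The plan $\Gamma+\theta U_a\otimes k$ couples $P_X+\theta(U_a-U_b)$ with ν. By weak duality and the Lipschitz bound on $\hat\psi$, its cost is at least
$$\int\hat\psi\,dP_X+\int\hat\phi\,d\nu+\theta(\max\hat\psi-4r\ell)\ \ge\ T(P_X,\nu)-2\varepsilon+\theta(\max\hat\psi-4r\ell).$$
Comparing this with the upper bound in Lemma A.1,
$$\max\hat\psi\le\max\psi+12r\ell+4L\ell^2+2\varepsilon/\theta\le0.82\,r^2+4\varepsilon/\theta\le0.98\,r^2.$$
The argument after Lemma A.3 uses only the bound $\max\hat\psi<r^2$ and inequality (4), which holds for any data law. This proves Proposition 4.1.

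For codebooks, each $\psi\in\mathcal F$ takes values in $[0,r^2]$, and its sublevel sets below $r^2$ are unions of at most $K$ balls. These unions have VC dimension $v\le2(m+1)K\log_2(3K)$ (Blumer et al., 1989). The expected uniform deviation over such a class is $\mathcal O(\sqrt{v/n})$ (Vershynin, 2018, Theorem 8.3.23). The bounded difference inequality and the layer-cake formula then give
$$\varepsilon\le Cr^2\sqrt{(v+\log(1/\delta))/n}$$
with probability at least $1-\delta$. As $\theta=1/K$, the stated sample size suffices.

For curves, every $\psi\in\mathcal F$ is $2r$-Lipschitz, so $\varepsilon\le2r\,W_1(\hat P,P_X)$, which tends to zero almost surely. □
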